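# Corrugated Nonholonomic Constraints: Limit Dynamics and Approximate Realization of Virtual Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real nonholonomic constraints are enforced by d'Alembert reactions, and virtual ones by feedback. We determine which smooth dynamics real constraints can approximate when the Lagrangian is fixed and the constraint is slightly corrugated. Let $\mathcal D$ be a distribution of rank at least two and corank at least one. On a fixed energy level, away from zero velocity, a smooth second-order flow on $\mathcal D$ is a limit, on finite time intervals, of nonholonomic flows whose constraints tend to $\mathcal D$ in $C^{1/2}$ if and only if it is reversible. If the constraints converge in $C^\alpha$ with $\alpha>1/2$, the only limit is the nonholonomic flow of $\mathcal D$. Consequently, once a flywheel is added, the closed loop of any smooth virtual nonholonomic constraint is the projection of such a limit on any relatively compact set of states. Moreover, on a compact connected manifold and at a fixed energy above the potential, every embedded closed curve tangent to $\mathcal D$ is approximated by exponentially stable limit cycles of nearby constraints, whose basins fill all but an arbitrarily small fraction of the energy level.

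## 1. Introduction

A relation on the velocities of a mechanical system can be maintained in two ways. A real constraint is maintained by reactions orthogonal to it, following the Lagrange–d'Alembert principle [4]. A virtual constraint is maintained by actuators. The second notion goes back to the servo-constraints of Béghin [3] and is now used to design gaits for walking robots [8].

Anahory Simoes, Stratoglou, Bloch and Colombo [1] developed a geometric theory of linear virtual constraints and asked when the closed loop is a nonholonomic system. They proved that this happens when the inputs are orthogonal to the constraint, and gave a criterion for a fixed metric and distribution. Their motivation was that nonholonomic systems, such as the Chaplygin sleigh, can have attracting motions although they conserve energy [21]. Two questions arise from that work. How much of the behaviour of virtual constraints can real constraints reproduce? Which motions can a real constraint stabilize?

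We answer both questions in the sense of approximation, for constraints of rank at least two and corank at least one. The Lagrangian and the number of constraints stay fixed, and the constraint distribution is given small, time-independent ripples. On a fixed energy level, away from zero velocity, reversibility is then the only restriction on a smooth limit: every workless force that is even in the velocity can be produced. The ripples can be made small in the Hölder norm $C^{1/2}$, whereas ripples that are small in any stronger Hölder norm have no effect in the limit (Theorem 1).

With one flywheel as an energy reservoir, the restrictions of energy conservation and reversibility also disappear on relatively compact sets of states. Thus every smooth virtual constraint is approximated by passive mechanisms (Corollary 2). These statements concern finite times. For infinite times, on compact connected manifolds and at energies above the potential, we construct real constraints with a limit cycle near any prescribed admissible embedded closed curve, and with a basin of measure arbitrarily close to one (Theorem 2).

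Section 2 recalls real and virtual constraints. Section 3 defines the limits under study, compares them with earlier work and computes the connection induced by a corrugation. Section 4 characterizes the limit dynamics. Section 5 applies the characterization to virtual constraints, Section 6 constructs limit cycles, and Section 7 concludes.

## 2. Real and virtual nonholonomic constraints

All data are $C^\infty$. Let $Q$ be an $n$-dimensional manifold without boundary, with a Riemannian metric $\mathcal G=\langle\cdot,\cdot\rangle$, its Levi-Civita connection $\nabla^{\mathcal G}$ and a potential $V$. Let $\mathcal D\subset TQ$ be a distribution of rank $k$, possibly integrable, with orthogonal projector $\mathcal P$. The *nonholonomic system* $(\mathcal G,V,\mathcal D)$ is
$$\dot q\in\mathcal D,\qquad \mathcal P\big(\nabla^{\mathcal G}_{\dot q}\dot q+\operatorname{grad}V\big)=0.\tag{1}$$
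It conserves the energy $E=\frac12|\dot q|^2+V$. For $h\in\mathbb R$, put
$$Q_h=\{V<h\},\qquad \Sigma_h(\mathcal D)=\{v\in\mathcal D|_{Q_h}: E(v)=h\},$$
and denote by $\Gamma_h(\mathcal D)$ the vector field that (1) defines on $\Sigma_h(\mathcal D)$.

A vector field on a submanifold of $TQ$ is *second-order* if its integral curves are velocities of curves in $Q$, called its trajectories. It is *reversible* if $q(-t)$ is a trajectory whenever $q(t)$ is. The field $\Gamma_h(\mathcal D)$ has both properties.

Now consider the mechanical control system
$$\nabla^{\mathcal G}_{\dot q}\dot q=Y^0(q,\dot q)+u_aY^a(q),\tag{2}$$
whose independent input fields $Y^a$ span a distribution $\mathcal F$. The distribution $\mathcal D$ is a *virtual nonholonomic constraint* if a smooth feedback makes it invariant. Such a feedback exists and is unique on $\mathcal D$ when $TQ=\mathcal D\oplus\mathcal F$ [1, Theorem 1]. The closed loop is a second-order field on $\mathcal D$. It coincides with (1) when $Y^0=-\operatorname{grad}V$ and $\mathcal F=\mathcal D^\perp$ [1, Proposition 1].

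**Remark 1.** The Maupertuis–Jacobi principle removes the potential (see [2]). On $Q_h$ set $\Lambda_h=2(h-V)$, $\tilde{\mathcal G}=\Lambda_h\mathcal G$ and $ds=\Lambda_h\,dt$. For every curve of energy $h$, the formula for a conformal change of metric gives
$$\nabla^{\tilde{\mathcal G}}_{dq/ds}\frac{dq}{ds}=\Lambda_h^{-2}\big(\nabla^{\mathcal G}_{\dot q}\dot q+\operatorname{grad}V\big).$$
Thus $\Gamma_h(\mathcal D)$ becomes the unit-speed field of $(\tilde{\mathcal G},0,\mathcal D)$, under a change of time that does not depend on $\mathcal D$. ⋄

When $V=0$ and the speed is one, we write $\Sigma=\Sigma(\mathcal D)$ and $\Gamma(\mathcal D)$. Let $\nabla=\mathcal P\nabla^{\mathcal G}$, a metric connection on the bundle $\mathcal D$. Every second-order field on $\Sigma$ has the form
$$\Gamma^f:\qquad \dot q=v,\quad \nabla_{\dot q}v=f(v),\tag{3}$$
for a unique *force* $f(v)\in\mathcal D\cap v^\perp$. It is reversible exactly when $f(-v)=f(v)$.

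We call $f$ *quadratic* if $f(v)=-A(v)v$, where $A$ is a compactly supported one-form with values in the skew endomorphisms of $\mathcal D$. In that case (3) is the geodesic equation of the metric connection $\nabla+A$.

## 3. Corrugated nonholonomic constraints

We say that $\mathcal D_j\to\mathcal D$ in $C^\alpha$ if the projectors converge in the $C^\alpha$ norm on compact subsets of coordinate charts. The distributions $\mathcal D_j$ are always smooth and of rank $k$.

**Definition 1.** Let $\Gamma_j$ and $\Gamma$ be vector fields on submanifolds $M_j$ and $M$ of $TQ$. We call $\Gamma$ a *limit* of the $\Gamma_j$, and write $\Gamma_j\rightsquigarrow\Gamma$, if the following holds. Suppose $x_j\in M_j$ tend to $x\in M$, and the integral curve of $\Gamma$ through $x$ exists on a compact interval $I\ni0$. Then the integral curves of $\Gamma_j$ through $x_j$ exist on $I$ for large $j$, and converge to it uniformly on $I$.

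Both positions and velocities converge, and no initial state is excluded. By subdividing $I$, one sees that the property is *local*: it suffices to check it near each point of $M$ for short times.

When $M_j=M$, the definition says that the flows converge uniformly on compact subsets of the domain of the limit flow. A diagonal argument then shows that a limit of limits is a limit. By Gronwall's inequality, locally uniform convergence of the fields implies $\Gamma_j\rightsquigarrow\Gamma$. The change of time in Remark 1 preserves limits.

### 3.1. Relation with previous limit procedures

The classical realization theorems fix the constraint and replace its reaction by a stiff potential [17] or by strong friction [6]. Kozlov [11] studies realizations of servo-constraints, and random perturbations of nonholonomic constraints are considered in [7]. In our setting every approximating system satisfies (1) exactly, with the original Lagrangian.

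That connections can be induced by embeddings of bundles was shown by Narasimhan and Ramanan [14]; see also Gromov [9]. The perturbation in Proposition 1 is a version of Nash's twist [15]. De Lellis and Inauen [5] found the threshold $1/2$ for the Levi-Civita connection of isometric immersions, and Proposition 3 uses the same kind of product estimate as their rigidity result.

The generation of brackets by fast oscillations is due to Kurzweil and Jarník [12] and to Sussmann and Liu [18]. Their oscillations are functions of time. Ours are functions of position and must serve all velocities at once, including velocities tangent to the wave fronts, for which averaging fails. Section 4 overcomes this difficulty.

### 3.2. An example

**Example 1.** Take a free particle in $\mathbb R^3$, with $\mathcal D=\{\dot z=0\}$. Its trajectories are straight lines. Replace the constraint by
$$\dot z=\tan\!\big(\sqrt{2/\lambda}\,\big)\,(\dot x\cos\lambda y-\dot y\sin\lambda y),$$
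which tends uniformly to $\mathcal D$ as $\lambda\to\infty$. Formula (5) below, with $\rho=1$ and $\phi=y$, shows that the limit dynamics is
$$\ddot x=\dot y^2,\qquad \ddot y=-\dot x\dot y,\qquad \dot z=0.$$
Up to constants, these are the velocity equations of the Chaplygin sleigh. Almost every velocity turns towards the positive $x$-axis. ⋄

### 3.3. The connection induced by a corrugation

Assume $V=0$. An isometric bundle map $\iota:\mathcal D\to TQ$, with adjoint $\iota^*$, induces the metric connection $\nabla^\iota=\iota^*\nabla^{\mathcal G}\iota$ on $\mathcal D$. If we identify $\Sigma(\iota\mathcal D)$ with $\Sigma(\mathcal D)$ through $\iota$, the nonholonomic equations of $\iota\mathcal D$ become
$$\dot q=\iota v,\qquad \nabla^\iota_{\dot q}v=0.\tag{4}$$

**Proposition 1.** *Let $2\le k\le n-1$, let $f(v)=-A(v)v$ be quadratic, and let $U$ be a neighbourhood of $\operatorname{supp}A$. There are isometric bundle maps $\iota_j:\mathcal D\to TQ$, equal to the inclusion outside a fixed compact subset of $U$, which tend to the inclusion in $C^{1/2}$ and satisfy $\nabla^{\iota_j}\to\nabla+A$ uniformly. In particular, $\iota_j\mathcal D\to\mathcal D$ in $C^{1/2}$ and $\Gamma(\iota_j\mathcal D)\rightsquigarrow\Gamma^f$.*

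*Proof.* A compactly supported function $a$ equals $\frac14(\chi+a)^2-\frac14(\chi-a)^2$, where $\chi$ is a cutoff equal to one on its support. Using a partition of unity, we can therefore write $A$ as a finite sum of terms $\rho^2\,d\phi\otimes J$. In each term, $\rho$ has compact support in a coordinate ball contained in $U$, and $\phi$ is a function on that ball. The endomorphism $J$ satisfies $Je_1=e_2$ and $Je_2=-e_1$ for two orthonormal sections of $\mathcal D$, and vanishes on their orthogonal complement.

We first add one such term to the connection of a given isometric map $\iota$. The ball is contractible and $k<n$, so it carries a unit field $\nu$ orthogonal to $\iota\mathcal D$. Put $u=\cos\vartheta\,e_1+\sin\vartheta\,e_2$ and
$$I_{\vartheta,s}w=\iota w+\langle w,u\rangle\big((\cos s-1)\,\iota u+\sin s\,\nu\big).$$
This map is isometric, since it only tilts $\iota u$ towards $\nu$ by the angle $s$. Evaluating on $u$, on $Ju$ and on their orthogonal complement gives
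$$I^*\partial_\vartheta I=(\cos s-1)J,\qquad I^*\partial_sI=0.$$
Moreover, $|I-\iota|\le|s|$ and $|\partial_\vartheta I|\le2|s|$.

Define $\iota'$ by substituting $\vartheta=-\lambda\phi$ and $s=\sqrt{2/\lambda}\,\rho$. For frozen $\vartheta$ and $s$, the difference $I_{\vartheta,s}-\iota$ is $O(s)$ in $C^1$. Since $\lambda(1-\cos s)=\rho^2+O(\lambda^{-1})$, the chain rule yields
$$\nabla^{\iota'}=\nabla^\iota+\rho^2\,d\phi\otimes J+O(\lambda^{-1/2}).\tag{5}$$
For all sufficiently large $\lambda$, it also yields
$$\|\iota'-\iota\|_{C^0}\le c\|\rho\|_{C^0}\lambda^{-1/2},\qquad \|\iota'-\iota\|_{C^1}\le c\|\rho\|_{C^0}\lambda^{1/2}.\tag{6}$$
How large $\lambda$ must be depends on $\iota$, but $c$ depends only on $\phi$, $\operatorname{supp}\rho$ and the fixed choice of norms.

Now split each term of $A$ into $j$ equal terms of amplitude $\rho/\sqrt j$. Starting from the inclusion, add all these terms successively. Choose the frequencies so that $\lambda_1\ge1$, $\lambda_{i+1}\ge4\lambda_i$, (6) holds, and the errors in (5) add up to less than $1/j$. Call the result $\iota_j$.

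The total increment $\Delta$ is $O(j^{-1/2})$ uniformly. In a chart it satisfies
$$|\Delta(x)-\Delta(y)|\le Cj^{-1/2}\sum_i\min\big(\lambda_i^{-1/2},\,|x-y|\lambda_i^{1/2}\big)\le C'j^{-1/2}|x-y|^{1/2}.$$
The last inequality follows by splitting the sum at $\lambda_i=|x-y|^{-1}$ and bounding each part by a geometric series. Hence $\iota_j$ and the projectors $\iota_j\iota_j^*$ converge in $C^{1/2}$. Finally, the fields (4) converge uniformly to $\Gamma^f$. ∎

## 4. Characterization of the limit dynamics

Proposition 1 produces only forces that are polynomial of degree two in the velocity. We now show that their flows are dense among all reversible second-order flows. We keep $V=0$ until Section 4.3.

### 4.1. Elementary forces

An *adapted frame* on an open set $U$ consists of a function $\phi$ and an orthonormal frame $e_1,\dots,e_k$ of $\mathcal D|_U$ with $e_1\phi>0$ and $e_i\phi=0$ for $i>1$. Write $v=\sum v_ie_i$. For a function $u$ on $\Sigma|_U$, define
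$$Z[u]:\qquad \dot q=\sum v_ie_i,\quad \dot v_1=-uv_2,\quad \dot v_2=uv_1,\quad \dot v_i=0\quad(i\ge3).$$
This field is reversible when $u$ is odd in $v$. It is the geodesic field of a metric connection when $u$ is linear in $v$.

**Lemma 1.** *Let $u$ be odd in $v$, with compact support in $\{v_1\ne0\}$. Let $W\subset U$ be an open set containing the projection of this support. Then $Z[u_j]\rightsquigarrow Z[u]$ for some functions $u_j$ that are linear in $v$ with coefficients in $C_c^\infty(W)$.*

*Proof.* We first work on $\{v_1>0\}$. Write $(v_1,v_2)=r(\cos\theta,\sin\theta)$ and $\zeta_i=v_i/r$ for $i\ge3$. Then $(\theta,\zeta)\in H=(-\frac\pi2,\frac\pi2)\times\mathbb R^{k-2}$ are coordinates on each hemisphere, and $\dot\phi=(e_1\phi)v_1>0$. For $G\in C^\infty(U\times H)$ put $Z_G=Z[\dot\phi\,G]$, so that
$$\dot\theta=\dot\phi\,G,\qquad\dot\zeta=0.$$
The admissible linear functions correspond to the space $\mathcal L$ of combinations of $1$, $\tan\theta$ and $\zeta_i\sec\theta$ with coefficients in $C_c^\infty(W)$.

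Let $\mathcal A$ be the set of smooth $G$ such that, for every smooth $G_0$, the field $Z_{G_0+G}$ is a limit of fields $Z_{G_0+\ell_j}$ with $\ell_j\in\mathcal L$. Since limits of limits are limits, $\mathcal A$ is closed under sums and under locally uniform convergence to smooth functions. Hence
$$\mathcal B=\{g\in C^\infty(H): ag\in\mathcal A\text{ for all }a\in C_c^\infty(W)\}$$
is a vector space, closed in the same sense, which contains $1$, $\tan\theta$ and $\zeta_i\sec\theta$.

We claim that $\mathcal B$ is closed under the bracket $[g_1,g_2]=g_1\partial_\theta g_2-g_2\partial_\theta g_1$. Given $a$, choose $\chi\in C_c^\infty(W)$ equal to one on its support, and put $G=ag_1$ and $K=\chi g_2$. The function
$$G_\lambda=\sqrt{2\lambda}\,(G\cos\lambda\phi+K\sin\lambda\phi)$$
belongs to $\mathcal A$. Along $Z_{G_0+G_\lambda}$, the variable $\tilde\theta=\theta-\sqrt{2/\lambda}\,(G\sin\lambda\phi-K\cos\lambda\phi)$ satisfies, uniformly on compact sets,
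$$\dot{\tilde\theta}=\dot\phi\,(G_0+R)+O(\lambda^{-1/2}),$$
where
$$R=-2(G_\theta\sin\lambda\phi-K_\theta\cos\lambda\phi)(G\cos\lambda\phi+K\sin\lambda\phi).$$
The mean of $R$ over the phase $\lambda\phi$ is $GK_\theta-KG_\theta=a[g_1,g_2]$. Subtract from $\tilde\theta$ the product of $\lambda^{-1}$ and a periodic primitive of the oscillating part of $R$. This removes that part, with a further error $O(\lambda^{-1/2})$ because $\dot\theta=O(\lambda^{1/2})$. Gronwall's inequality gives $Z_{G_0+G_\lambda}\rightsquigarrow Z_{G_0+a[g_1,g_2]}$, which proves the claim.

Since $[1,\tan^d\theta]=d\tan^{d-1}\theta+d\tan^{d+1}\theta$, the space $\mathcal B$ contains all polynomials in $\tan\theta$. By Weierstrass' theorem it contains all smooth functions of $\theta$. Suppose it contains $m(\zeta)g(\theta)$ for a monomial $m$ and all smooth $g$. The identity
$$[\zeta_i\sec\theta,\,mg]=\zeta_i\,m\,\sec^2\theta\,(g\cos\theta)'$$
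shows that the same holds for $\zeta_im$. By induction it holds for every monomial. The Stone–Weierstrass theorem and a cutoff in $q$ now give $u/\dot\phi\in\mathcal A$. Taking $G_0=0$, we obtain linear $u_j$ with $Z[u_j]\rightsquigarrow Z[u]$ on $\{v_1>0\}$. By reversibility, the same holds on $\{v_1<0\}$.

It remains to treat initial states $x_j\to x$ with $v_1(x)=0$. Choose $\tau>0$ so that unit-speed curves starting near the base point of $x$ stay in a compact subset of $U$ for $|t|\le2\tau$. Take any $\eta\in(0,1)$ such that $u=0$ on $\{|v_1|\le\eta\}$.

Suppose that, along a subsequence, the curve from $x_j$ reaches a state $y_j$ with $|v_1|=\eta$ at a time $t_j\in[-\tau,\tau]$. We may assume $y_j\to y$. The components $v_i$ are constant along the $Z[u]$-curve through $y$. The convergence already proved at $y$, evaluated at time $-t_j$, gives $|v_1(x_j)|\to\eta$, a contradiction.

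Thus $v_1\to0$ uniformly on $[-\tau,\tau]$. The quantities $v_1^2+v_2^2$ and $v_3,\dots,v_k$ are conserved, and $v_2$ is continuous in time. Therefore every $v_i$ converges uniformly to the constant $v_i(x)$. The positions converge as well, and the limit is the $Z[u]$-curve through $x$. ∎

### 4.2. Superposition of elementary forces

Lemma 1 requires that no other force act in the same region. We will therefore separate the forces in space, using a pattern that every curve of bounded curvature crosses in the same proportions.

**Lemma 2.** *On $\mathbb R^d$, let $p(x)=\sum_{l=1}^d2^l\cos x_l$ and $\Psi_j(x)=j\,p(j^2x)$. Let $c_j:[0,T]\to\mathbb R^d$ be curves with $C^{-1}\le|\dot c_j|\le C$ and $|\ddot c_j|\le C$. For every smooth $1$-periodic function $\beta$ with mean $\bar\beta$, and every $t\in[0,T]$,*
$$\int_0^t\beta\big(\Psi_j(c_j(s))\big)\,ds\longrightarrow t\bar\beta.$$

*Proof.* We may assume $\bar\beta=0$. For $0\le s\le1$, Taylor's formula gives
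$$\Psi_j\big(c_j(t_0+j^{-2}s)\big)=j\,p(x+sw)+O(j^{-1}),$$
with $x=j^2c_j(t_0)$ and $w=\dot c_j(t_0)$. It therefore suffices to show that $\int_0^1\beta(jp(x+sw))\,ds\to0$ uniformly for $x\in(\mathbb R/2\pi\mathbb Z)^d$ and $C^{-1}\le|w|\le C$. By compactness, we need only consider convergent sequences $(x^j,w^j)\to(x,w)$.

The analytic function $s\mapsto p(x+sw)$ is not constant. Indeed, its component of frequency $\omega=\max_l|w_l|>0$ has complex amplitude $\sum_{|w_l|=\omega}2^le^{\pm ix_l}$, whose largest term exceeds the sum of the others in modulus. So this function has finitely many critical points in $[0,1]$.

Remove neighbourhoods of these points of total length $\varepsilon$. On the remaining intervals, the derivative of $p(x^j+sw^j)$ is bounded away from zero for large $j$. Integration by parts, with a periodic primitive of $\beta$, bounds the integral over them by $O(j^{-1})$. Now let $\varepsilon\to0$. ∎

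**Proposition 2.** *If $k\ge2$, every reversible second-order field on $\Sigma$ is a limit of fields with quadratic forces.*

*Proof.* Let $f$ be an even force. Multiplying by an exhausting sequence of cutoffs, we may assume that it has compact support.

Given $v^0\in\Sigma$, choose $\phi$ with $\operatorname{grad}\phi=v^0$ at the base point. Normalize $\mathcal P\operatorname{grad}\phi$ and complete it to an adapted frame. On $\{v_1\ne0\}$, which contains $\pm v^0$, the vectors $v_1e_l-v_le_1$ for $2\le l\le k$ form a basis of $\mathcal D\cap v^\perp$. An even partition of unity therefore gives
$$f=f_1+\dots+f_N,\qquad f_i=u^i\,(v_1e_2-v_2e_1),$$
where each $f_i$ is written in its own adapted frame, and $u^i$ satisfies the hypothesis of Lemma 1.

The connection that makes the $i$-th frame parallel is metric. Cutting off its difference from $\nabla$, we obtain a quadratic force $b_i$ such that $\Gamma^{b_i}=Z[0]$ in this frame over an open set $U_i$ containing the projection of $\operatorname{supp}u^i$.

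Choose smooth $1$-periodic functions $\beta_i$ of mean one and $\sigma_i$ of mean zero. We require the $\sigma_i$ to have pairwise disjoint supports, with $\sigma_i=1$ near $\operatorname{supp}\beta_i$. Define
$$f^{(j)}=\sum_{i=1}^N\big(\beta_i(\Psi_j)f_i+\sigma_i(\Psi_j)b_i\big),$$
where $\Psi_j$ is restricted to $Q$ through an embedding in some $\mathbb R^d$.

These forces are uniformly bounded. For short times, integral curves with convergent initial states are therefore equicontinuous, and their projections satisfy the hypotheses of Lemma 2. Along them, the bounded coefficients $\beta_i(\Psi_j)$ and $\sigma_i(\Psi_j)$ converge weakly to $1$ and $0$. Hence every subsequential limit solves the integral form of (3) with force $f$. By uniqueness, $\Gamma^{f^{(j)}}\rightsquigarrow\Gamma^f$.

Now fix $j$. The open sets
$$U_i'=U_i\cap\Psi_j^{-1}\big(\operatorname{int}\{\sigma_i=1\}\big)$$
are pairwise disjoint. Over $U_i'$, the field $\Gamma^{f^{(j)}}$ is exactly $Z[\beta_i(\Psi_j)u^i]$. The support of $\beta_i(\Psi_j)u^i$ is compact and projects into some open $W_i\Subset U_i'$.

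Replace the field over each $U_i'$ by the approximations of Lemma 1 with $W=W_i$. They agree with $\Gamma^{f^{(j)}}$ outside $W_i$, so they glue to smooth fields on $\Sigma$. All the terms $\beta_i(\Psi_j)f_i$ have been replaced, so the resulting forces are quadratic. By locality, these fields have $\Gamma^{f^{(j)}}$ as a limit. A diagonal sequence completes the proof. ∎

### 4.3. The critical exponent

**Proposition 3.** *Let $V$ and $h$ be arbitrary. If $\mathcal D_j\to\mathcal D$ in $C^\alpha$ with $\frac12<\alpha\le1$, then $\Gamma_h(\mathcal D_j)\rightsquigarrow\Gamma_h(\mathcal D)$.*

*Proof.* Embed $Q$ isometrically in some $\mathbb R^d$. Let $P_j(q)$ and $P(q)$ be the orthogonal projectors of $\mathbb R^d$ onto the fibres of $\mathcal D_j$ and $\mathcal D$. Differentiating $v_j=P_j(q_j)v_j$ and using (1), we find
$$\dot v_j=\tfrac{d}{dt}[P_j(q_j)]\,v_j-P_j\operatorname{grad}V.$$
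For convergent initial states and short times, conservation of energy keeps $q_j$ in a compact set with bounded speed. Hence $\Delta_j(t)=(P_j-P)(q_j(t))$ tends to zero in $C^\alpha$.

Put $R_j(t)=\int_0^t\dot\Delta_jv_j$. The functions $v_j-R_j$ are uniformly Lipschitz. Write $[\cdot]_\alpha$ for the Hölder seminorm. Since $2\alpha>1$, Young's inequality [20] states that
$$\Big|\int_s^t\dot\Delta_j\,\big(v_j-v_j(s)\big)\Big|\le C_\alpha[\Delta_j]_\alpha[v_j]_\alpha|t-s|^{2\alpha}.$$
It follows that $[R_j]_\alpha\le C[\Delta_j]_\alpha(1+[R_j]_\alpha)$. Each $[R_j]_\alpha$ is finite, so $R_j\to0$ in $C^\alpha$.

Thus the curves $(q_j,v_j)$ are equicontinuous, and every subsequential limit satisfies $\dot q=v\in\mathcal D$ and $\dot v=\frac d{dt}[P(q)]v-P\operatorname{grad}V$. Applying $P$ and using $P\dot PP=0$ gives (1). Uniqueness and locality complete the proof. ∎

**Theorem 1.** *Let $(\mathcal G,V,\mathcal D)$ be a nonholonomic system with $2\le k\le n-1$. Let $h\in\mathbb R$, and let $\Gamma$ be a smooth second-order field on $\Sigma_h(\mathcal D)$. Consider the property that there exist smooth distributions $\mathcal D_j$ with*
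$$\mathcal D_j\to\mathcal D\ \text{ in }C^\alpha\qquad\text{and}\qquad\Gamma_h(\mathcal D_j)\rightsquigarrow\Gamma.$$

1. *For $0\le\alpha\le\frac12$, this property holds if and only if $\Gamma$ is reversible.*
2. *For $\frac12<\alpha\le1$, it holds if and only if $\Gamma=\Gamma_h(\mathcal D)$.*

*Proof.* If $\mathcal D_j\to\mathcal D$ in $C^0$, every point of $\Sigma_h(\mathcal D)$ is a limit of points of $\Sigma_h(\mathcal D_j)$. A limit of the fields $\Gamma_h(\mathcal D_j)$ is therefore unique and inherits their reversibility. Together with Proposition 3, this proves the second statement and the necessity in the first.

Suppose $\Gamma$ is reversible. By Remark 1 we may work on $Q_h$ with $V=0$. Proposition 2 expresses $\Gamma$ as a limit of fields with quadratic forces. Proposition 1 expresses each of these as a limit of fields (4), with $\iota$ tending to the inclusion in $C^{1/2}$. In each application the perturbations are supported in a fixed compact subset of $Q_h$, so they extend to $Q$ and tend to zero in $C^{1/2}$ there. A diagonal sequence has the required properties. ∎

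**Remark 2.** The flexibility depends on the reactions following the ripples of the constraint. Suppose instead that $\mathcal F$ in (2) is fixed and complementary to $\mathcal D$, and let $\Pi$ be the orthogonal projector onto $\mathcal F^\perp$. In the variable $p=\Pi\dot q$, the closed loop is
$$\dot q=(\Pi|_{\mathcal D})^{-1}p,\qquad \nabla^{\mathcal G}_{\dot q}p=(\nabla^{\mathcal G}_{\dot q}\Pi)\dot q+\Pi Y^0.$$
No derivative of $\mathcal D$ appears. With fixed actuators, the closed loop thus depends continuously on $\mathcal D$ in $C^0$. Theorem 1 shows that this fails for real constraints. ⋄

## 5. Approximate realization of virtual constraints

**Corollary 1.** *Let $Y^0=0$, $TQ=\mathcal D\oplus\mathcal F$ and $2\le k\le n-1$. The closed loop of (2), parametrized by arc length, is a limit of unit-speed nonholonomic systems $(\mathcal G,0,\mathcal D_j)$ with $\mathcal D_j\to\mathcal D$ in $C^{1/2}$.*

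*Proof.* By the equations in Remark 2, the closed loop has the form $\nabla_{\dot q}\dot q=B(\dot q,\dot q)$ for a bilinear bundle map $B$. In arc length, its force is $B(v,v)-\langle B(v,v),v\rangle v$. This is even, so Theorem 1 applies. ∎

To recover the time parametrization and allow arbitrary external forces, we add a flywheel. On $\hat Q=Q\times\mathbb S^1$, take the metric $\mathcal G+d\psi^2$, the same potential, and the distribution $\hat{\mathcal D}=\mathcal D\times T\mathbb S^1$. The number of constraints is unchanged.

**Corollary 2.** *Let $1\le k\le n-1$, and let $\Gamma$ be any smooth second-order field on $\mathcal D$, for instance the closed loop of a virtual nonholonomic constraint. Let $\mathcal O\subset\mathcal D$ be open and relatively compact, and let $h>\sup_{\mathcal O}E$. There are distributions $\hat{\mathcal D}_j\to\hat{\mathcal D}$ in $C^{1/2}$ such that $\Gamma_h(\hat{\mathcal D}_j)\rightsquigarrow\hat\Gamma$, where $\hat\Gamma$ projects to $\Gamma$ on the set $\{\dot q\in\mathcal O,\ \dot\psi>0\}$.*

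*Proof.* The relation $\dot\psi=\sqrt{2(h-E(\dot q))}$ identifies the part $\{\dot\psi>0\}$ of $\Sigma_h(\hat{\mathcal D})$ with $\{E<h\}\times\mathbb S^1$. Choose a cutoff $\chi$ on $\mathcal D$ that equals one on $\mathcal O$ and has compact support in $\{E<h\}$. Let $\Gamma^{nh}$ be the field (1) on $\mathcal D$.

On $\{\dot\psi>0\}$, define $\hat\Gamma$ by $\chi\Gamma+(1-\chi)\Gamma^{nh}$ together with the above equation for $\dot\psi$. On $\{\dot\psi<0\}$, define it by time reversal. Near $\{\dot\psi=0\}$ both definitions agree with $\Gamma_h(\hat{\mathcal D})$, so they extend to a smooth reversible second-order field. The distribution $\hat{\mathcal D}$ has rank at least two and corank at least one, so Theorem 1 applies. ∎

**Example 2.** Consider [1, Example 1] with unit inertia constants:
$$\ddot x=u\sin\theta,\qquad \ddot y=-u\cos\theta,\qquad\ddot\theta=u,$$
with the virtual constraint $\dot x\sin\theta=\dot y\cos\theta$. In the variables $v=\dot x\cos\theta+\dot y\sin\theta$ and $\omega=\dot\theta$, the closed loop is $\dot v=0$, $\dot\omega=-v\omega$. When $v<0$ and $\omega\neq0$, its kinetic energy grows exponentially. Nevertheless, on any relatively compact set of states, it is approximated by force-free motions on the flat manifold $SE(2)\times\mathbb S^1$ subject to one real linear constraint. ⋄

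**Remark 3.** An unconstrained second-order equation on $Q$ defines a second-order field on the distribution $TQ\times0$ of $Q\times\mathbb S^1$. Apply Corollary 2 to it with $V=0$. On relatively compact sets of states and for finite times, every smooth force law is then approximated by force-free motions with two hidden angles and one linear constraint. This is an approximate form of Hertz's proposal to replace forces by hidden masses and constraints [10]. The constraint may depend on the hidden angles, so they need not be cyclic. ⋄

## 6. Existence of limit cycles with large basins

Convergence on finite intervals does not by itself give asymptotic stability. We now combine Proposition 1 with a local construction that does. For compact $Q$ and $h>\max V$, we give each energy level the probability measure obtained from the Riemannian volume of $Q$ and the uniform measure on the fibres.

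**Theorem 2.** *Let $Q$ be compact and connected, let $2\le k\le n-1$, and let $h>\max V$. Let $\gamma$ be an oriented embedded closed curve tangent to $\mathcal D$, and let $\varepsilon>0$. There is a smooth distribution $\mathcal D'$, $\varepsilon$-close to $\mathcal D$ in $C^{1/2}$, such that $\Gamma_h(\mathcal D')$ has a periodic trajectory with the following properties:*

1. *it is $\varepsilon$-close to $\gamma$ in $C^1$, up to parametrization;*
2. *it is exponentially orbitally stable in $\Sigma_h(\mathcal D')$;*
3. *its basin of attraction has measure greater than $1-\varepsilon$.*

*Proof.* By Remark 1, assume $V=0$ and unit speed. We make finitely many arbitrarily small changes to $\mathcal D$ and $\gamma$, keeping their names. Moving both by a diffeomorphism close to the identity, we first arrange that $\gamma$ is not a geodesic of $\mathcal G$.

We will use the following *tube modification* twice. Let $S:\mathcal D\to\mathcal D^\perp$ be a bundle map defined near $\gamma$ and vanishing on $\gamma$. Cut it off at distance of order $r$ from $\gamma$. The result is $O(r)$ in $C^0$ and $O(1)$ in $C^1$, hence $O(r^{1/2})$ in $C^{1/2}$. So an arbitrarily small change makes $\mathcal D$ equal to the graph of $S$ near $\gamma$.

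*Step 1: a periodic trajectory.* Choose a unit vector field $X$ near $\gamma$ that has $\gamma$ as an exponentially stable periodic orbit. Since $X\in\mathcal D$ along $\gamma$, a tube modification makes $X$ a section of $\mathcal D$ near $\gamma$. Take a quadratic force which near $\gamma$ equals
$$f(v)=\langle v,X\rangle\nabla_vX-\langle v,\nabla_vX\rangle X+|v|^2X-\langle X,v\rangle v.$$
Along $\Gamma^f$, the function $\mu=\langle v,X\rangle$ satisfies $\dot\mu=1-\mu^2$. Thus the graph of $X$ is invariant and exponentially attracting, and $\dot\gamma$ is an exponentially stable periodic orbit of $\Gamma^f$.

Let $\phi$ be an angular coordinate along a tube around $\gamma$. The return map to $\{\phi=0\}$ sends arbitrarily small closed balls, in a suitable norm, into their interiors. Since $\dot\phi>0$ near $\dot\gamma$ in $TQ$, the return maps of the approximations in Proposition 1 are continuous and converge uniformly on such a ball.

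Brouwer's theorem now gives a periodic nonholonomic trajectory that is $C^1$-close to $\gamma$. It is embedded, because $\phi$ increases monotonically through one turn. If it is close enough, it is not a geodesic of $\mathcal G$. We rename it $\gamma$. Its reaction $\kappa=\nabla^{\mathcal G}_{\dot\gamma}\dot\gamma\in\mathcal D^\perp$ is nonzero on some closed arc $I$.

*Step 2: exponential stability.* A tube modification by any $S$ leaves $\gamma$ a trajectory. Along $\gamma$, the new projector $\mathcal P_S$ satisfies
$$\nabla^{\mathcal G}_\xi\mathcal P_S=\nabla^{\mathcal G}_\xi\mathcal P+S_\xi+S_\xi^*.$$
Here $S_\xi:\mathcal D\to\mathcal D^\perp$ is the derivative of $S$, which can be any linear function of the component of $\xi$ normal to $\gamma$.

Put $\mathcal W=\mathcal D\cap\dot\gamma^\perp$, and write $D_t=\nabla^{\mathcal G}_{\dot\gamma}$. For a variation $\xi$ through unit-speed trajectories, let $w=\mathcal PD_t\xi\in\mathcal W$. Linearizing $\mathcal P_S\dot q=\dot q$ and $\mathcal P_S\nabla^{\mathcal G}_{\dot q}\dot q=0$ gives
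$$D_t\xi=w+(\nabla^{\mathcal G}_\xi\mathcal P_S)\dot\gamma,$$
$$\mathcal PD_tw=(D_t\mathcal P)(\nabla^{\mathcal G}_\xi\mathcal P_S)\dot\gamma-\mathcal PR^{\mathcal G}(\xi,\dot\gamma)\dot\gamma-(\nabla^{\mathcal G}_\xi\mathcal P_S)\kappa,$$
where $R^{\mathcal G}$ is the curvature tensor.

Take the quotient by the solution $(\xi,w)=(\dot\gamma,0)$. Let $y$ and $z$ be the components of $\xi$ in $\mathcal W$ and $\mathcal D^\perp$. Over $I$ use orthonormal frames, with that of $\mathcal W$ parallel for its induced connection. Then $\dot y=w+L(t)(y,z)$, where $L$ does not depend on $S$, while $\dot z$ and $\dot w$ are linear in $(y,z)$.

These last two linear maps can be assigned freely on $I$. Indeed, the choice of $S_\xi\dot\gamma$ assigns $\dot z$. Since $\kappa\ne0$, the independent choice of $S_\xi|_{\mathcal W}$ then assigns the $\mathcal W$-component of $S_\xi^*\kappa$, and hence $\dot w$.

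Let $B=\operatorname{diag}(1,\dots,k-1)$ and $Ty=(\sum_iy_i,0,\dots,0)\in\mathbb R^{n-k}$. Consider the constant system
$$\dot y=w,\qquad \dot w=-By-T^\top(Ty-z),\qquad\dot z=Ty-z.\tag{7}$$
The positive definite function $|w|^2+y^\top By+|Ty-z|^2$ has derivative $-2|Ty-z|^2$. On a solution with $Ty\equiv z$, the sum $\sum y_i$ is constant and $\ddot y=-By$. The frequencies are distinct and nonzero, so this solution vanishes. By LaSalle's principle, the matrix $M$ of (7) is Hurwitz.

On $I$, assign
$$\dot z=\Lambda(Ty-z),\qquad\dot w=-\Lambda^2\big(By+T^\top(Ty-z)\big),$$
and put $S_\xi=0$ elsewhere. In the variables $(y,w/\Lambda,z)$, the system on $I$ has matrix $\Lambda M+O(1)$. Its transition matrix in the original variables is therefore $O(\Lambda e^{-c\Lambda})$ for some $c>0$, while the transition along the rest of $\gamma$ is unchanged.

For large $\Lambda$, all nontrivial Floquet multipliers lie inside the unit circle. This remains true after smoothing $S_\xi$ at the ends of $I$, because transition matrices depend continuously on the coefficients in $L^1$.

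Next, generic pairs of vector fields generate the tangent space by brackets at every point [13]. Perturbing two frame fields successively on finitely many balls, we make $\mathcal D$ bracket generating by a $C^\infty$-small change. The embedded, exponentially stable periodic trajectory persists.

*Step 3: an entrance to the basin.* Choose a trajectory $c$ that converges to $\gamma$ and is not contained in it. Let $r>0$ be a small regular value of $t\mapsto\operatorname{dist}(c(t),\gamma)$, and let $N$ be the closed tube of radius $r$. Since $n\ge3$, the complement $\Omega=Q\setminus N$ is connected. For small $r$, its relative volume exceeds $1-\varepsilon$.

Shift time so that $c$ meets $\partial N$ for the last time at $t=0$. The crossing is transversal. Extend $\dot c(0)$ to a local unit section $X_0$ of $\mathcal D$. Choose coordinates $(s,x)$ centred at $c(0)$ in which $X_0=\partial_s$ and $N=\{s\ge0\}$. Write the volume density as $\varrho\,ds\,dx$, and let $B_\delta=\{|s|<\delta,\ |x|<\delta\}$.

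For small $\delta$, the following holds.

(E) *Suppose that, over $N$, a force vanishes outside $B_\delta$ and is a nonnegative multiple of $X_0-\langle X_0,v\rangle v$ inside $B_\delta$. Then every state over $B_\delta\cap\{s>0\}$ with $|v-X_0|<\delta$ lies in the basin of $\gamma$.*

Indeed, such a force cannot increase $|v-X_0|$. This quantity therefore grows at most at a fixed rate, independent of the force and of $\delta$. For small $\delta$ we get $\dot s\ge\frac12$, so the trajectory reaches $s=\delta$ in a state within $O(\delta)$ of $\dot c(0)$.

Consider the unforced trajectory from that state. Its coordinate $s$ keeps increasing during a fixed short time $\tau$. By asymptotic stability, it then stays in an arbitrarily small neighbourhood of the compact set $c([\tau,\infty))\cup\gamma\subset\operatorname{int}N$, provided $\delta$ is small, and it converges to $\gamma$. It thus remains in $N\setminus B_\delta$, where the force vanishes. This proves (E), and we fix such a $\delta$.

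*Step 4: a vector field leading to the entrance.* We use expansion of volume, as in Rantzer's density criterion [16]. Choose $a(s)\ge0$, positive exactly on $(-\delta,\delta)$, with $a'>0$ on $(-\delta,0]$. Choose $b(x)\ge0$, positive exactly for $|x|<\delta$. Put $X_1=ab\varrho^{-1}X_0$. Its divergence $a'b/\varrho$ is nonnegative on $\Omega$ and positive on $B_\delta\cap\Omega$.

Let $\mathcal K$ be the convex cone of sections $c_0X_1+Y$ of $\mathcal D$ that have nonnegative divergence on $\Omega$, where $c_0>0$ and $Y$ has compact support in $\Omega$. Let $\Omega^+\ne\emptyset$ be the set of points of $\Omega$ at which some member of $\mathcal K$ has positive divergence.

Suppose an embedded integral arc in $\Omega$ of a section of $\mathcal D$ runs from $q_0$ to $q_1\in\Omega^+$. In a thin flow box around this arc, the formula defining $X_1$, with suitable new $a$ and $b$, gives a section $Y$ whose divergence is positive at $q_0$ and nonnegative outside an arbitrarily small neighbourhood of $q_1$. Adding a large multiple of a member of $\mathcal K$ with positive divergence at $q_1$ shows that $q_0\in\Omega^+$. By Chow's theorem, any two points of $\Omega$ are joined by finitely many such arcs. Hence $\Omega^+=\Omega$.

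A countable sum of members of $\mathcal K$, with sufficiently small positive coefficients, now gives a smooth section $X$ such that $\operatorname{div}X>0$ on $\Omega$ and $X$ is a positive constant multiple of $X_1$ on $N$.

The set of points whose forward $X$-orbit stays in $\Omega$ is mapped into itself by the time-one flow, with Jacobian greater than one. It has finite volume, so it is null. Thus almost every orbit from $\Omega$ reaches $N$. It does so at a point where $X\ne0$, hence in $B_\delta$, and it continues in the direction $X_0$.

*Step 5: the basin.* Consider the quadratic force
$$f_\lambda(v)=\lambda\big(|v|^2X-\langle X,v\rangle v\big),$$
which is a Gaussian thermostat in the sense of [19]. It vanishes near $\gamma$ and satisfies the hypothesis of (E).

Take $q_0\in\Omega$ whose $X$-orbit reaches $N$, and a unit velocity $v_0\ne-X/|X|$ at $q_0$. Near a compact arc of this orbit that ends in $B_\delta\cap\{s>0\}$, the norm $|X|$ is bounded below, and $\mu=\langle v,X/|X|\rangle$ satisfies
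$$\dot\mu=\lambda|X|(1-\mu^2)+O(1).$$
As $\lambda\to\infty$, we obtain $\mu\to1$ uniformly away from the initial time. By Gronwall's inequality, the trajectory follows the arc. For large $\lambda$ it therefore reaches a state covered by (E).

So almost every state over $\Omega$ lies in the basin for all sufficiently large $\lambda$. By Fatou's lemma, we can fix $\lambda$ so that the basin of $\gamma$ for $\Gamma^{f_\lambda}$ has measure greater than $1-\varepsilon$.

Finally, apply Proposition 1 to $f_\lambda$, leaving $\mathcal D$ unchanged on a fixed neighbourhood of $\gamma$. All the approximating nonholonomic systems share the exponentially stable orbit $\dot\gamma$ and an open attracted neighbourhood of it. Every state in the basin for $\Gamma^{f_\lambda}$ enters this neighbourhood in finite time, so it lies in the basin for (4) with $\iota=\iota_j$ for all large $j$. The maps $\iota_j$ preserve the measure, and a second application of Fatou's lemma completes the proof. ∎

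**Remark 4.** By [1, Proposition 1], the dynamics in Theorem 2 is also the closed loop of the virtual constraint $\mathcal D'$ with input distribution $(\mathcal D')^\perp$. This feedback does no work. When $k=n-1$, it acts along a single line at each configuration. ⋄

## 7. Conclusions

For constraints of rank at least two and corank at least one, on a fixed energy level and away from zero velocity, the smooth limits of corrugated nonholonomic systems are exactly the reversible second-order fields. This holds up to and including the Hölder exponent $1/2$, and fails above it. With a flywheel, real constraints approximate every smooth virtual constraint on relatively compact sets of states. On compact connected manifolds and at energies above the potential, they also produce limit cycles near any admissible embedded closed curve, with basins of nearly full measure.

The constructions use widely separated frequencies. They give no rate of convergence and no uniform bound on the reaction forces. It would be useful to quantify the accuracy attainable with reactions of a given size. We also do not know whether the basin in Theorem 2 can always be given full measure.
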